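# SoftHebb in Any Dimension: Near-Global Optimality of Hebbian Soft Winner-Take-All Learning from Random Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftHebb trains a soft winner-take-all (WTA) layer by local, unsupervised plasticity. Its existing theory says that the optimal mixture parameters are an equilibrium of the rule when the input has a known number of symmetric, almost disjoint causes. It does not say that learning finds such an equilibrium. Here we prove a global guarantee for the on-line algorithm, started from data-independent Gaussian weights and run with a learning-rate warm-up. The input need not be a mixture, and no symmetry or separation is assumed. With high probability, a sufficiently wide layer comes within a prescribed tolerance of the smallest cross-entropy attained by mixtures of any size, and stays there forever. In the limit, its active weights are exactly normalized centroids and its biases are exactly log-priors. At fixed temperature, the width, the learning rates and the number of examples needed to reach the tolerance are independent of the input dimension. The key is an initial weight variance close to $1/(2\ln N)$ for $N$ neurons. The constant $1/2$ cannot be lowered, and data-independent unit-norm initialization requires a width exponential in the dimension.

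## 1 Introduction

Local plasticity is attractive for on-chip learning and as a model of cortex, because a synapse needs only the activity of the two neurons that it connects. Locality also makes guarantees difficult. No part of the network evaluates the global loss, and no supervisor restarts learning from a poor solution. We ask whether such a network can nevertheless approach the best model of its input.

**Hebbian soft WTA learning.** Nessler et al. (2013) related plasticity in spiking WTA circuits to expectation-maximization (EM). Moraitis et al. (2021) introduced a rate-based counterpart, SoftHebb, which combines a softmax with the decay term of Oja (1982). Their central result (Theorem 2.5, with Theorems 2.6 and 2.7 for norms and biases) identifies the normalized centroids and log-priors of the causes as an equilibrium that minimizes Kullback–Leibler (KL) divergence. The argument evaluates the expected update at those parameters, assumes symmetry, and neglects overlaps between causes. Journé et al. (2023) extended SoftHebb experimentally to deep networks.

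**Global optimization of mixtures.** Mixture likelihoods can have poor local maxima that trap EM (Jin et al., 2016). Extra components help. Zhou et al. (2025) prove global convergence of mildly over-parameterized gradient EM for well-separated Gaussian mixtures, but their separation cannot be reduced much in high dimension (Zhang et al., 2026). Particle descent reaches a nondegenerate global optimum with a number of particles exponential in the dimension (Chizat, 2022). Wasserstein–Fisher–Rao descent reaches the optimum from an initial measure of full support (Yan et al., 2024; Wang et al., 2026), yet it can fail with arbitrarily many particles placed at data points (Wang et al., 2026). For mixtures of logistic regressions, Li et al. (2026) obtain global convergence with a finite, data-dependent number of particles, using exact optimization of the mixing weights.

**The need for a dimension-free theory.** These guarantees rely on separated clusters or on initial components that explore the whole parameter space. A layer receiving high-dimensional sensory input can count on neither. It also sees one example at a time and never projects its weights onto a constraint set. We know of no global guarantee under these conditions.

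**Our contributions.** We prove that SoftHebb approaches centroid equilibria that are nearly globally optimal, for general input distributions and at a width independent of the dimension (Theorem 2.4 and Corollary 2.5). As a consequence, convergence is exact for finite training sets and for inputs generated by the model (Theorem 2.6). We also show that the initial scale we use is asymptotically the smallest possible (Theorem 2.7). Both plasticity rules are unchanged, except that they have separate learning rates.

## 2 Theoretical Results

**Overview of the derivation.** We define the input, the model and the algorithm, and then state the results. The proofs are in the Methods section.

Our initial weights have norm about $\sqrt{n/(2\ln N)}$, which is large in high dimension. Nevertheless, each is the sum of a vector in the unit ball and a residual that the input barely detects. The bias rule first selects a nearly optimal mixture of these neurons. The Hebbian rule then erases the residuals of the neurons that remain in use. This second stage is not a descent of the loss, and the main work is to show that its total cost is small.

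**Definition 2.1 (The input).** The examples $x_0,x_1,\dots$ are independent samples from a probability distribution $p$ on the unit sphere $\mathbb S\subset\mathbb R^n$, $n\ge2$. We write $E$ for expectation over $x\sim p$, and
$$\lambda(p)=\max_{\mathbf e\in\mathbb S}E(\mathbf e\cdot x)^2 .$$

Every distribution satisfies $\lambda(p)\ge\max\{1/n,\|Ex\|^2\}$.

**Definition 2.2 (The model and its loss).** Fix an inverse temperature $\beta>0$ and put $f_w(x)=e^{\beta w\cdot x}$. Let $\sigma$ be the uniform distribution on $\mathbb S$, and let $Z=\int f_w\,d\sigma$ for $w\in\mathbb S$. The cross-entropy of the density proportional to a positive function $q$ is
$$H(q)=\ln\int q\,d\sigma-E\ln q .$$
For a probability measure $\rho$ on $\mathbb S$, put $q_\rho=\int f_w\,d\rho(w)$, and define
$$L^*=\max_\rho E\ln q_\rho,\qquad H^*=\min_\rho H(q_\rho)=\ln Z-L^* .$$

This is the model of Moraitis et al. with softmax base $e^\beta$, a mixture of von Mises–Fisher distributions. The optimum exists by compactness and ranges over mixtures of every size. Whenever the KL divergence from $p$ is finite, $H(q)-H^*$ is the excess KL divergence.

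---

**Algorithm 1: SoftHebb with Gaussian initialization and warm-up.**

Choose a width $N$, a tolerance $\delta\in(0,1/2]$, and deterministic rates $\gamma_t>0$ with $\sum_t\gamma_t=\infty$. Set
$$s=\frac{1-\delta}{\sqrt{2\ln N}},\qquad \tau_t=\sum_{i<t}\gamma_i,\qquad R_t=\min\{N,\,N^{-2}e^{\delta\tau_t}\},\qquad \eta_t=R_t\gamma_t .$$

1. Draw $w_1,\dots,w_N$ independently from $\mathcal N(0,s^2I)$, and set $b_k=-\ln N$.
2. For each example $x_t$, compute $u_k=w_k\cdot x_t$ and $y_k=e^{\beta u_k+b_k}/\sum_l e^{\beta u_l+b_l}$. Then update
$$\boxed{\Delta w_k=\eta_t\,y_k\,(x_t-u_kw_k),\qquad \Delta b_k=\gamma_t\,e^{-b_k}(y_k-e^{b_k}).}$$

---

We write $\pi_k=e^{b_k}$ and $q=\sum_k\pi_kf_{w_k}$, so that $y_k=\pi_kf_{w_k}/q$. The model at time $t$ is $q_t$.

**Definition 2.3 (Centroid equilibrium).** Put $Y_k=Ey_k$ and $m_k=E[y_kx]/Y_k$. A state $(w_k,\pi_k)_{k\le N}$ is a *centroid equilibrium* if $\pi$ is a probability vector and, whenever $\pi_k>0$,
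$$m_k\ne0,\qquad w_k=\frac{m_k}{\|m_k\|},\qquad b_k=\ln Y_k .$$

The outputs split the input into causes $y_kp/Y_k$, with probabilities $Y_k$ and centroids $m_k$. Definition 2.3 requires the equilibrium formulas of Moraitis et al. to hold exactly for these causes.

### The plasticity rules find a nearly optimal equilibrium

**Theorem 2.4 (Dimension-free global guarantee).** For every $\beta>0$ there is a constant $C_0$ with the following property. Let $0<\kappa\le1$, and suppose that
$$\delta\le\kappa^2/C_0,\qquad \ln N\ge C_0\,\delta^{-6}\kappa^{-10}. \tag{1}$$
There is $\Gamma=\Gamma(\beta,\kappa,\delta,N)>0$ such that, if $\sum_t\gamma_t^2\le\Gamma$, then for every $n$ and every $p$ with $\lambda(p)\ge\kappa$, both statements below hold with probability at least $1-\delta$.

**(i)** For all $t\ge t_1:=\min\{t:\tau_t\ge(\ln N)/\delta\}$,
$$H(q_t)\le H^*+(3\beta+4)\delta .$$

**(ii)** The states $(w_k,\pi_k)_{k\le N}$ remain bounded, and every limit point is a centroid equilibrium.

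The theorem applies to every input distribution, with $\kappa=\lambda(p)$. For fixed $\beta$ and $\kappa$, it gives excess cross-entropy $O((\ln N)^{-1/6})$ uniformly in $n$. When $\lambda(p)$ is very small, all unit-norm mixtures are almost equally good. We can therefore remove the dependence on $p$ from the loss guarantee altogether.

**Corollary 2.5 (One layer for all inputs).** For every $\beta>0$ and $\varepsilon\in(0,1)$, the parameters of Algorithm 1 can be chosen as functions of $\beta$ and $\varepsilon$ alone, with $\ln N$ polynomial in $1/\varepsilon$, so that the following holds for every $n$ and $p$. If $\hat q_t$ is the model read out with normalized weights $w_k/\|w_k\|$, then
$$\limsup_{t\to\infty}H(\hat q_t)\le H^*+\varepsilon$$
with probability at least $1-\varepsilon$.

### Exact optimality and the true causes

**Theorem 2.6 (Exact convergence).** Suppose that either

(a) $p$ has finite support, or

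(b) $p$ has density $q_{\rho^*}/Z$, where $\rho^*$ has distinct atoms $\mu_1,\dots,\mu_K$ with positive masses $P_1,\dots,P_K$.

If $\delta$ is sufficiently small, depending on $p$ and $\beta$, then $H(q_t)\to H^*$ on the event of Theorem 2.4. In case (b), the measure with masses $\pi_k$ at the points $w_k$ converges weakly to $\rho^*$. The total output of the neurons nearest to $\mu_j$ converges to the true posterior probability of cause $j$.

In case (b), $\mu_j$ is the normalized centroid of the true cause $j$. Thus the optimum described by Moraitis et al. is reached from random weights, however much the causes overlap. The width required for exactness depends on $p$.

### The initial scale cannot be lowered

**Theorem 2.7 (Failure below the critical scale).** Let $0<\varrho<1$ and $\beta\ge3/(1-\varrho)$. There are $p_-,\Delta>0$, depending only on $\varrho$ and $\beta$, with the following property. Let $p$ give mass $1-p_-$ to some $\mathbf e\in\mathbb S$ and mass $p_-$ to $-\mathbf e$.

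Start $N\ge4/(1-\varrho)$ neurons with biases $-\ln N$ and any weights satisfying $|w_k\cdot\mathbf e|\le\varrho$. Use either the rates of Algorithm 1 or equal rates $\eta_t=\gamma_t$. Then
$$H(q_t)\ge H^*+\Delta-\frac{\beta^2}{2n}\qquad\text{for all }t,$$
with probability tending to one as $\sum_t\gamma_t^2\to0$, uniformly in $n$ and the initial weights.

Here $\lambda(p)=1$. Gaussian weights of variance $\varrho^2/(2\ln N)$ satisfy the hypothesis with probability tending to one as $N\to\infty$. So the constant $1/2$ in our variance cannot be replaced by a smaller one for all temperatures.

More generally, take any data-independent initialization with norms at most $W$. Averaging the spherical cap bound over $\mathbf e$ shows that, for some $\mathbf e$, the hypothesis holds with probability at least $1-2Ne^{-n\varrho^2/(2W^2)}$. With small learning rates, unit-norm initialization therefore needs exponentially many neurons in $n$.

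## 3 Methods

### 3.1 Preliminary estimates

Throughout Sections 3.1 and 3.2, $C$ denotes constants that depend only on $\beta$ and not on $C_0$. Set
$$\nu=\beta e^{-\beta}\kappa/8\le1,\qquad \iota=s/N .$$
By (1), a large $C_0$ makes both $\sqrt\delta/\nu$ and $s/(\delta^3\nu^5)$ as small as we need, and ensures $2/(N\delta)\le s$. We use these facts without further comment, and assume $\Gamma\le1$.

Define
$$S=\sum_k\pi_k,\qquad L=E\ln q-S+1,\qquad D(w)=E[f_w/q],\qquad D_k=D(w_k).$$
Then $Y_k=\pi_kD_k$ and $m_k=E[xf_{w_k}/q]/D_k$. The inequality $e^a\ge1+a$ gives $S_{t+1}\ge S_t+\gamma_t(1-S_t)$, so $S_t\ge1$ always.

We use the Gaussian isoperimetric inequality (Sudakov & Tsirelson, 1974; Borell, 1975) in this form: if a closed set has $\mathcal N(0,s^2I)$-measure at least $1/2$, then the points at distance greater than $d$ from it have measure at most $e^{-d^2/(2s^2)}$. We also use the standard fact that the maximum of $N\ge2$ independent standard normal variables has bounded mean absolute deviation from $\sqrt{2\ln N}$.

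**Lemma 3.1 (Initialization).** With probability at least $1-\delta/2$:

(a) Every initial weight can be written $w_k(0)=v_k(0)+z_k$, where
$$\|v_k(0)\|^2\le1-\delta/2,\qquad \int e^{(z_k\cdot x)^2/(4s^2)}\,d(p+\sigma)\le6 .$$

(b) Some probability vector $\bar\pi$ satisfies $E\ln\sum_k\bar\pi_kf_{w_k(0)}\ge L^*-2\beta\delta$.

*Proof.* For $z\sim\mathcal N(0,s^2I)$, the integral in (a) has mean $2\sqrt2$. The closed convex set on which it is at most $6$ therefore has measure at least $1/2$. By isoperimetry, a given weight lies farther than $1-\delta/2$ from this set with probability at most $N^{-1-\delta}$. Take $z_k$ to be the nearest point of the set. Then (a) fails with probability at most $N^{-\delta}\le\delta/4$.

For $\mathbf e\in\mathbb S$, let $k(\mathbf e)$ maximize $w_k(0)\cdot\mathbf e$, and put $g_{\mathbf e}=w_{k(\mathbf e)}(0)-(1-\delta)\mathbf e$. The component of $g_{\mathbf e}$ along $\mathbf e$ has mean absolute value at most $Cs$. Its orthogonal component is Gaussian with variance $s^2$ in each direction, because the selection does not involve that component. Hence $|g_{\mathbf e}\cdot x|$ has mean at most $Cs$ for every $\mathbf e,x\in\mathbb S$.

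Let $\rho$ attain $L^*$. Put $\bar\pi_k=\rho\{\mathbf e:k(\mathbf e)=k\}$ and $d\rho_x(\mathbf e)=f_{\mathbf e}(x)\,d\rho(\mathbf e)/q_\rho(x)$. Jensen's inequality under $\rho_x$ gives
$$E\ln\sum_k\bar\pi_kf_{w_k(0)}\ge L^*-\beta\delta-\beta E\int|g_{\mathbf e}\cdot x|\,d\rho_x(\mathbf e).$$
By Markov's inequality, the last expectation exceeds $\delta$ with probability at most $Cs/\delta\le\delta/4$. ∎

From now on we condition on such an initialization. Call $w$ *admissible* if $w=v+\alpha z_k$ for some $k$, with $\|v\|\le1+\delta$ and $0\le\alpha\le2$.

**Lemma 3.2 (Admissible states).** Suppose that all weights are admissible and $1\le S\le1+s$. Then
$$C^{-1}\le D_k\le C,\qquad E[y_k|z_k\cdot x|]\le CsY_k, \tag{2}$$
$$H(q)-H^*\le L^*-L+(\beta+1)\delta. \tag{3}$$
If also $L\ge L^*-(2\beta+3)\delta$, then
$$D_k\le1+C\sqrt\delta,\qquad \ln D(0)\le-2\beta\nu. \tag{4}$$

*Proof.* Lemma 3.1(a) gives
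$$E(z_k\cdot x)^2\le Cs^2,\qquad \int(e^{2\beta|z_k\cdot x|}-1)\,d(p+\sigma)\le Cs,$$
and $Ef_w^{\pm4}\le C$ for admissible $w$. By Jensen's inequality, $Eq^{\pm4}\le C$. Cauchy–Schwarz then bounds $E(f_w/q)^2$ and $E[q/f_w]$ by $C$. Since $D(w)\ge1/E[q/f_w]$, another application of Cauchy–Schwarz proves (2).

For admissible $w$, there is $\bar v$ in the unit ball with
$$f_w\le f_{\bar v}\,e^{\beta\delta+2\beta|z_k\cdot x|}.$$
By convexity, $f_{\bar v}\le q_\rho$ for any $\rho$ on $\mathbb S$ with mean $\bar v$. Thus $\int f_w\,d\sigma\le e^{\beta\delta}(Z+Cs)$. Together with $Z\ge1$ and $\ln S\le S-1$, this proves (3).

Let $q'$ be any nonnegative combination of admissible components with total mass in $[1,1+s]$. The same bound shows that $E(q'-q_\rho)_+\le C\delta$ for some $\rho$. Since $e^{-\beta}\le q_\rho\le e^\beta$,
$$E\ln q'\le L^*+C\delta,\qquad E(q'-e^\beta)_+\le C\delta. \tag{5}$$
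Take $q'=(1-\sqrt\delta)q+\sqrt\delta f_w$ with $w$ admissible. The inequality $\ln(1+a)\ge a-a^2$, valid for $a\ge-1/2$, gives
$$E\ln q'\ge L+\sqrt\delta\,(D(w)-1)-C\delta .$$
The hypothesis on $L$ and (5) now imply $D(w)\le1+C\sqrt\delta$.

Finally, choose $\mathbf e\in\mathbb S$ with $E(\mathbf e\cdot x)^2\ge\kappa$. We have $\cosh a\ge1+a^2/2$ and $1/q\ge e^{-\beta}-e^{-2\beta}(q-e^\beta)_+$. Using (5),
$$D(0)\le\frac{D(\mathbf e)+D(-\mathbf e)}2-\frac{\beta^2}2E\frac{(\mathbf e\cdot x)^2}{q}\le1+C\sqrt\delta-4\beta\nu\le1-2\beta\nu .$$
This proves (4). ∎

### 3.2 Proof of Theorem 2.4

**Step 1: An exact decomposition of each weight.** Fix a neuron and omit its index. Write $h=\eta_ty(x_t)$ and $u=w\cdot x_t$, and use primes for values at time $t+1$. Starting from $v=v(0)$, $\alpha=1$ and $\zeta=\omega=A=0$, define
$$\begin{aligned}
v'&=(1-hu)v+hx_t, & \alpha'&=(1-hu)\alpha, & A'&=A+h,\\
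\zeta'&=(1-hu)\zeta+2h|z\cdot x_t|,\quad & \omega'&=(1-hu)^2\omega+h^2 .\quad
\end{aligned}$$
Then $w=v+\alpha z$ at all times. We call $A$ the neuron's *age*. Substituting $v\cdot x_t=u-\alpha z\cdot x_t$ gives
$$\|v'\|^2-1=(1-hu)^2(\|v\|^2-1)-2h\alpha'\,z\cdot x_t+h^2(1-u^2).$$
By induction, as long as all factors $1-hu$ are nonnegative,
$$\|v\|^2\le1-\tfrac\delta2\alpha^2+\alpha\zeta+\omega. \tag{6}$$

Put $c=R\pi$ and $a=RY=cD$, and define
$$\begin{gathered}
X_1=\alpha e^{c/\beta+\nu A},\qquad X_2=\zeta e^{c/\beta-\nu A/8},\qquad X_3=\omega e^{2c/\beta},\\
X_4=c/\beta-\nu A/16,\qquad X_5=e^{-\nu A/16}.
\end{gathered}$$

**Step 2: Stopping, and control of the sampling noise.** Let $t_0$ be the first time at which $L_t\ge L^*-(2\beta+2)\delta$, or $t_1$ if that is earlier. Let $T$ be the first time $t$ at which one of the following fails:
$$X_1\le2,\quad X_2\le C_1s/\nu,\quad X_3\le2\iota,\quad X_4\le1\quad\text{for every neuron},\qquad S\le1+s; \tag{7}$$
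$$L_t\ge L^*-(2\beta+3)\delta\quad\text{if }t\ge t_0; \tag{8}$$
$$\gamma_iM(x_i)\le1/2\quad\text{for all }i<t. \tag{9}$$
The constant $C_1=C_1(\beta)$ is fixed in Step 3, and $C_0$ is chosen afterwards so that $C_1s/\nu\le\delta/2$. The function $M$ is
$$M(x)=B\exp\Big(B\max_k|z_k\cdot x|\Big),$$
with $B$ sufficiently large in terms of $\beta,\kappa,\delta,N$. By Lemma 3.1(a), $EM^2$ is bounded in terms of these four parameters.

For $t<T$, induction shows that all earlier steps had $|hu|\le\gamma_iM(x_i)\le1/2$. Hence $\alpha,\zeta,\omega\ge0$, and (6) and (7) make all weights admissible. In particular, Lemma 3.2 applies, and $|u|\le2+2\max_k|z_k\cdot x_t|$.

We track $X_1,\dots,X_5$ for each neuron, together with $S$, $L$ and
$$\bar L=E\ln\sum_k\bar\pi_kf_{w_k},\qquad \Phi=\sum_k\bar\pi_kb_k,\qquad V=L-F\sum_k\pi_ke^{-\nu A_k/4}.$$
The constant $F\le1$ is fixed in Step 5. Let $X$ be any of these processes. For $t<T$, Taylor's formula gives a function $\Xi_t$, determined by the past, such that
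$$|\Xi_t|\le M,\qquad |X_{t+1}-X_t-\gamma_t\Xi_t(x_t)|\le\gamma_t^2M(x_t)^2\quad\text{if }\gamma_tM(x_t)\le\tfrac12. \tag{10}$$

We check that $B$ can be chosen independently of $n$ and $p$. The quantities $|u|$, $h/\gamma_t$ and $|\Delta b|/\gamma_t$ have bounds of the same form as $M$, and $c\le2N$. The recursions
$$\begin{aligned}
X_1'&=(1-hu)X_1\,e^{\Delta c/\beta+\nu h},\\
X_2'&=\big[(1-hu)X_2+2h|z\cdot x_t|e^{X_4}X_5\big]e^{\Delta c/\beta-\nu h/8},\\
X_3'&=\big[(1-hu)^2X_3+h^2e^{2c/\beta}\big]e^{2\Delta c/\beta}
\end{aligned}$$
therefore give (10), and the cases $X_4,X_5,S,\Phi$ are immediate. For $L,\bar L,V$, use the variables $(v_k,\alpha_k,\pi_k,A_k)$. On the convex set $\|v_k\|\le3$, $|\alpha_k|\le3$, $\pi_k,A_k\ge0$, $1\le S\le3$, their first two derivatives are bounded in operator norm by $p$-means of functions of the form $M$.

Define the *drift* $X_t^\bullet=E\,\Xi_t(x)$. Drifts are averages of first-order Taylor terms, so they obey the chain rule.

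The martingale $\sum_{i<t\wedge T}\gamma_i(\Xi_i(x_i)-X_i^\bullet)$ has second moment at most $\Gamma EM^2$, and so converges almost surely. The sum $\sum_i\gamma_i^2M(x_i)^2$ has mean at most $\Gamma EM^2$. For small enough $\Gamma$, the inequalities of Doob and Markov give an event of probability at least $1-\delta/2$ on which all these martingales stay within $\iota/4$ of zero and this sum is at most $\iota/2$.

We work on this event. Condition (9) never fails, and
$$\Big|X_t-X_{t'}-\sum_{t'\le i<t}\gamma_iX_i^\bullet\Big|\le\iota\qquad(t'\le t\le T). \tag{11}$$
If $T=\infty$, the expression inside the absolute value converges as $t\to\infty$. Steps 3–5 show that (7) and (8) hold at every finite $t\le T$, which forces $T=\infty$.

**Step 3: Residuals shrink with age.** Put $\theta_t=\gamma_t^{-1}\ln(R_{t+1}/R_t)\in[0,\delta]$. The update rules and (2) give
$$\begin{gathered}
b^\bullet=D-1,\qquad c^\bullet=c(D-1+\theta),\qquad A^\bullet=a,\qquad w^\bullet=a\big(m-(m\cdot w)w\big),\\
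\alpha^\bullet=-a(m\cdot w)\alpha,\qquad \zeta^\bullet\le-a(m\cdot w)\zeta+Csa,\qquad \omega^\bullet=-2a(m\cdot w)\omega .
\end{gathered}$$
A residual grows when $m\cdot w<0$. We show that the neuron then loses enough prior to compensate.

Jensen's inequality under the distribution $y\,p/Y$ gives
$$\beta\,m\cdot w\ge\ln D-\ln D(0). \tag{12}$$
Also,
$$c^\bullet\le a\Big(1-\frac{1-\delta}D\Big)\le a(\ln D+2\delta).$$
For $t_0\le t<T$, we combine these inequalities with (4). For $t<t_0$, we use only $c^\bullet\le a$ and $|m\cdot w|\le C$. With $J=Ca\,\mathbf 1_{\{t<t_0\}}$, we obtain
$$c^\bullet/\beta-a\,m\cdot w\le-\nu a+J,\qquad c^\bullet/\beta\le\nu a/16+J. \tag{13}$$
The term $J$ is negligible, because $\sum_ka_k=R$ and
$$\sum_{t<t_1}\gamma_tR_t\le N^{-2}e^{\delta\tau_{t_1}}/\delta\le2/(N\delta)\le s. \tag{14}$$

By (7), (13) and $X_2\le1$,
$$\begin{gathered}
X_1^\bullet\le2J,\qquad X_2^\bullet\le J+Csa X_5,\qquad X_3^\bullet\le-2\nu aX_3+4\iota J,\\
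X_4^\bullet\le J,\qquad X_5^\bullet=-\nu aX_5/16,\qquad S^\bullet=1-S\le0 .
\end{gathered}$$
Sum these inequalities using (11) and (14), noting that $c=N^{-3}$ initially. We get
$$\sum_{t<T}\gamma_taX_5\le32/\nu,\qquad \sum_{t<T}\gamma_taX_3\le\iota/\nu, \tag{15}$$
and, for $t\le T$,
$$X_1\le2,\qquad X_2\le Cs/\nu,\qquad X_3\le2\iota,\qquad X_4\le1,\qquad S\le1+\iota .$$
The constant in the bound on $X_2$ does not involve $C_1$, so we take it as $C_1$. This proves (7) up to and including time $T$.

**Step 4: The biases find a good mixture.** This step uses the usual potential argument for multiplicative updates (Helmbold et al., 1997). Chizat (2022) also uses a first phase of slowly moving components for this purpose.

The formula for $w_k^\bullet$ and the bound $E|w_k\cdot x|\le C$ give $|\bar L^\bullet|\le C\sum_ka_k=CR$. By Lemma 3.1(b), (11) and (14),
$$\bar L_t\ge L^*-2\beta\delta-Cs\qquad(t\le t_1\wedge T).$$
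We claim that, if $t_0\le T$, then
$$L_{t_0}\ge L^*-(2\beta+2)\delta. \tag{16}$$
Otherwise $t_0=t_1$, and $L_t<L^*-(2\beta+2)\delta$ for every $t<t_1$. At those times,
$$\Phi^\bullet=E\frac{\sum_k\bar\pi_kf_{w_k}}q-1\ge\bar L-E\ln q\ge2\delta-Cs\ge\tfrac32\delta .$$
Since $\Phi_0=-\ln N$, we get $\Phi_{t_1}\ge\frac12\ln N-\iota$. This contradicts $\Phi\le\ln S\le s$.

**Step 5: The good mixture is never lost.** Put $G_k=\|m_k\|^2-(m_k\cdot w_k)^2$. Differentiation gives
$$L^\bullet=\sum_k\pi_k(D_k-1)^2+\beta\sum_kY_ka_kG_k. \tag{17}$$
Outside the unit ball, $G_k$ can be negative. To bound it, omit the index and put $\xi=\alpha\|m\|\le\alpha$. By (2), $|m\cdot w|\le\|m\|\|v\|+C\alpha s$. With $\bar\zeta=\zeta+Cs$, inequality (6) yields
$$-G\le-\tfrac\delta2\xi^2+\bar\zeta\xi+C\alpha^2s^2+\omega .$$
The first two terms together are at most
$$\min\{\bar\zeta^2/(2\delta),\ \bar\zeta\alpha\}\le(\bar\zeta^3\alpha/\delta)^{1/2}.$$
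By (7), $\alpha\le2e^{-\nu A}$ and $\bar\zeta\le C(s/\nu)e^{\nu A/8}$. Therefore
$$-\beta G_k\le\ell_k+\beta\omega_k,\qquad \ell_k=\ell\,e^{-\nu A_k/4},\qquad \ell=C(s/\nu)^{3/2}\delta^{-1/2}. \tag{18}$$

Summing (18) over the lifetime of every neuron would cost a factor of $N$. We avoid this by charging the loss to the first term of (17).

Set $F=8\ell/\nu$ and $F_k=Fe^{-\nu A_k/4}$. Then $V=L-\sum_k\pi_kF_k$ and $F_k^\bullet=-2\ell_kc_kD_k$. The bound on $X_4$ gives $c_k\ell_k\le\beta\ell\le1/4$. Since $Y_ka_k=\pi_kc_kD_k^2$ and $Y_k\le1$,
$$V^\bullet\ge\sum_k\pi_k\Big[(D_k-1)^2+c_k\ell_k(2D_k-D_k^2)-(D_k-1)F_k\Big]-\beta\sum_ka_k\omega_k .$$
Because $2D_k-D_k^2\ge-(D_k-1)^2$, the bracket is at least $\frac34(D_k-1)^2-(D_k-1)F_k$. This is nonnegative if $D_k\le1$, and is at least $-F_k^2\ge-D_kF_k^2$ otherwise. Hence
$$V^\bullet\ge-\sum_kY_kF_k^2-\beta\sum_ka_k\omega_k. \tag{19}$$

We sum the losses in (19) against $\gamma_t$, in three parts.

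- The times with $R_t<N$ have total $\gamma$-weight at most $4(\ln N)/\delta$. Since $\sum_kY_k=1$, the first term costs at most $4F^2(\ln N)/\delta$ over these times.
- When $R_t=N$, we have $Y_k=a_k/N$. By (15), the first term costs at most $32F^2/\nu$ over all these times.
- Since $\omega\le X_3$, (15) bounds the total cost of the second term by $\beta N\iota/\nu=\beta s/\nu$.

Now $s^2\ln N\le1$, so
$$\frac{F^2\ln N}{\delta}\le C\delta\cdot\frac{s}{\delta^3\nu^5}.$$
For large $C_0$, the three costs and $\iota$ add up to at most $\delta/2$, and $F\le\delta/4$. Thus, for $t_0\le t\le T$,
$$L_t\ge V_t\ge V_{t_0}-\delta/2\ge L_{t_0}-\delta .$$
With (16), this proves (8). Hence $T=\infty$, and (3) proves part (i).

**Step 6: Limit points.** For the fixed initialization, the states stay in a compact set on which $S\ge1$, and their increments are $O(\gamma_t)$. The implied constants in this step may depend on $n$ and on the initialization.

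By (15) and (18), the negative parts of the terms in (17) are summable against $\gamma_t$. Since $L$ and $S$ are bounded, (11) gives
$$\sum_t\gamma_t\Big[(S-1)+\sum_k\pi_k(D_k-1)^2+\sum_kY_k^2|G_k|\Big]<\infty .$$
A nonnegative sequence $\phi_t$ with increments $O(\gamma_t)$ and $\sum_t\gamma_t\phi_t<\infty$ tends to zero. Indeed, its lower limit is zero, and every late passage between two fixed positive levels adds a fixed amount to the sum. The bracket above is a Lipschitz function of the state, so it tends to zero.

Fix a neuron. If $\sum_t\gamma_t\pi<\infty$, the same argument gives $\pi\to0$. Otherwise $\sum_t\gamma_ta=\infty$ by (2). Then (15) forces $A\to\infty$, and hence $\alpha\to0$. The nonnegative process $X_3$ has nonpositive drift after $t_0$ and a convergent error in (11), so it converges. By (15), its limit is zero, and hence $\omega\to0$. Finally,
$$\|w'\|^2-1=(1-hu)^2(\|w\|^2-1)+h^2(1-u^2)$$
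implies $\|w\|^2-1=O(\alpha^2+\omega)\to0$.

At any limit point we therefore have $S=1$, and each neuron with $\pi_k>0$ has $D_k=1$, $G_k=0$ and $\|w_k\|=1$. So $\pi_k=Y_k$, and $m_k$ is parallel to $w_k$. By (4) and (12), $m_k\cdot w_k\ge2\nu>0$. This proves part (ii). ∎

### 3.3 Proofs of the remaining results

**Proof of Corollary 2.5.** Choose $\kappa\le1$ proportional to $\varepsilon^2$ so that $2\beta e^{2\beta}\sqrt\kappa\le\varepsilon$. Take $\delta=\min\{\kappa^2/C_0,\ \varepsilon/(3\beta+4)\}$, the least $N$ allowed by (1), and rates as in Theorem 2.4.

If $\lambda(p)\ge\kappa$, the theorem applies. At every limit point the active weights have unit norm, so normalization does not affect the limiting loss.

If $\lambda(p)<\kappa$, then $E|w\cdot x|\le\sqrt\kappa$ for all $w\in\mathbb S$. It follows that $|E\ln q_\rho|\le\beta e^{2\beta}\sqrt\kappa$ for every $\rho$, so every unit-norm mixture is $\varepsilon$-optimal. A zero weight may be read out in any direction. ∎

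**Proof of Theorem 2.6.** It suffices to find $\Delta_p>0$, independent of $N$, such that every centroid equilibrium with $H(q)<H^*+\Delta_p$ is optimal. At each active weight of an equilibrium, $D=1$ and the gradient of $D$ along $\mathbb S$ vanishes.

*(a)* We use a finite-dimensional reduction similar to those of Li et al. (2026) and Wang et al. (2026). Suppose that $p$ has $I$ support points. By Carathéodory's theorem, the values of $q$ there are reproduced by at most $I+1$ of its active weights, with new priors $r_k^2$. The function $D$ is unchanged. After padding with zero priors, we obtain a critical point of
$$(r,w)\mapsto E\ln\sum_{k=1}^{I+1}r_k^2f_{w_k},\qquad \|r\|=1,\quad w_k\in\mathbb S .$$
A real-analytic function on a compact analytic manifold has finitely many critical values (Souček & Souček, 1972). This gives $\Delta_p$.

*(b)* We use test functions, in the spirit of the local analyses of Zhou et al. (2025) and Li et al. (2026). Implied constants may depend on $p$ and $\beta$, but not on $N$. Let $\rho$ be the mixing measure of an equilibrium, and put
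$$P=q_{\rho^*}/Z,\qquad Q=q_\rho/Z,\qquad \chi^2=\int(P-Q)^2/Q\,d\sigma .$$
Both densities are bounded above and below, so $\chi^2=O(H(q_\rho)-H^*)$. On $\mathbb S$, the function
$$g(w)=D(w)-1=Z^{-1}\int(P/Q-1)f_w\,d\sigma$$
has derivatives up to order three of size $O(\chi)$, and $\sum_jP_jg(\mu_j)=\chi^2$.

By the Funk–Hecke formula, the kernel $e^{\beta w\cdot x}$ multiplies the spherical harmonics of each degree by a positive constant. Hence every polynomial $\phi$ on $\mathbb S$ equals $\int\psi f_w\,d\sigma$ for some polynomial $\psi$. Consequently,
$$\int\phi\,d(\rho-\rho^*)=O_\phi(\chi). \tag{20}$$
Let $d(w)=\min_j\|w-\mu_j\|$. Applying (20) to $\prod_j\|w-\mu_j\|^2$ gives $\int d^2\,d\rho=O(\chi)$.

Suppose that $\chi$ is small and positive, and fix $j$. Let $O_j$ be the ball of radius $r=\chi^{1/4}$ about $\mu_j$ in $\mathbb S$. Use the projection $\xi$ of $w$ onto $\mu_j^\perp$ as a coordinate there, and put
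$$\phi_j(w)=\prod_{l\ne j}\frac{\|w-\mu_l\|^2}{\|\mu_j-\mu_l\|^2}.$$
Since $\rho\{d>r\}=O(\chi^{1/2})$, applying (20) to $\phi_j$ gives $\rho(O_j)\ge P_j/2$. Also $\|\xi\phi_j-\xi\mathbf 1_{O_j}\|=O(d^2/r)$ on $\mathbb S$. Applying (20) to $\xi\phi_j$ therefore gives $\int_{O_j}\xi\,d\rho=O(\chi/r)$.

Some atom in $O_j$ has $\|\xi\|=O(\sqrt\chi)$. As $\nabla g$ vanishes there, $\nabla g(\mu_j)=O(\chi^{3/2})$. At every atom in $O_j$, the quadratic Taylor terms cancel in
$$0=g-\tfrac12\xi\cdot\nabla g=g(\mu_j)+\tfrac12\xi\cdot\nabla g(\mu_j)+O(\chi\|\xi\|^3).$$
Integrating over $O_j$ gives $g(\mu_j)=O(\chi^{5/2}/r+\chi^2r)=O(\chi^{9/4})$. Hence $\chi^2=O(\chi^{9/4})$, which is impossible for small positive $\chi$.

So every equilibrium with sufficiently small excess loss has $\chi=0$, and then $\rho=\rho^*$ by (20). The remaining assertions follow from boundedness of the states and continuity. ∎

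**Proof of Theorem 2.7.** Put $\varrho'=(1+\varrho)/2$ and $p_-=\frac14e^{-\beta(1+\varrho')}$. The assumption on $\beta$ gives $p_->e^{-2\beta}$.

Let $U_k=w_k\cdot\mathbf e$. On input $\pm\mathbf e$, the update is $U_k'=U_k\pm h(1-U_k^2)$, where $h=\eta_ty_k$. For $h\le1/4$, this preserves $|U_k|<1$ and changes $\operatorname{artanh}U_k$ by $\pm h+O(h^2)$, uniformly.

Stop when some $U_k<-\varrho'$ or $S>2$. Before that time, $q(-\mathbf e)\ge e^{-\beta}$, so
$$p_-\,y_k(-\mathbf e)\le\pi_k\,p_-\,e^{\beta(1+\varrho')}=\pi_k/4 .$$
Define $c_k$ and $\theta$ as in Section 3.2, with $R=1$ and $\theta=0$ for equal rates. Since $\theta\le1/2$,
$$(\operatorname{artanh}U_k-c_k)^\bullet=R\big[(1-\theta)\pi_k-2p_-\,y_k(-\mathbf e)\big]\ge0 .$$
The martingale argument of Step 2 applies to these processes and to $S$, with a constant $M$ and tolerance $(1-\varrho)/8$. With probability tending to one, up to and including the stopping time, we have $S<2$ and
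$$\operatorname{artanh}U_k\ge-\operatorname{artanh}\varrho-\frac1N-\frac{1-\varrho}8>-\operatorname{artanh}\varrho' .$$
Thus the process never stops.

The value $E\ln(q/S)$ depends only on the distribution of the $U_k$ under the priors $\pi_k/S$. Any probability distribution on $[-1,1]$ gives a mixture with $q(\mathbf e)+q(-\mathbf e)\le2\cosh\beta$, with equality only if it is supported on $\{-1,1\}$. Under this constraint, the unique maximizer of $E\ln q$ is
$$\big(q(\mathbf e),q(-\mathbf e)\big)=2\cosh\beta\,(1-p_-,\ p_-).$$
Since $e^{-2\beta}<p_-<1/2$, this point is attainable, and only with positive mass at $-1$. By compactness, all distributions on $[-\varrho',1]$ have value at most $L^*-\Delta$, for some $\Delta(\varrho,\beta)>0$.

Finally, $\int f_w\,d\sigma\ge1$ for all $w$, and $Z\le e^{\beta^2/(2n)}$. Therefore
$$H(q_t)\ge-E\ln(q_t/S_t)\ge H^*+\Delta-\beta^2/(2n).\qquad∎$$

## 4 Discussion

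A wide SoftHebb layer approaches a nearly optimal generative model of a general input, using one example at a time and no explicit normalization. Its two rules cooperate. The bias rule performs the global search and withdraws prior from neurons whose residuals would grow. The Hebbian rule turns the selected random vectors into unit-norm centroids. Weights that start far outside the unit sphere are already used in practice (Journé et al., 2023), and Theorems 2.4 and 2.7 give a setting in which they are provably necessary.

The results have limitations. The width bound is exponential in a power of the inverse tolerance and is far above practical sizes, and we do not claim that its exponents are optimal. The constants depend on $\beta$, so dimension independence refers to a fixed temperature. In particular, the theorem does not replace the polynomial bounds of Zhou et al. (2025) for well-separated mixtures. Our proof also uses the warm-up of the weight learning rate. Whether the same guarantee holds with equal learning rates, or with initial variances above $1/(2\ln N)$, remains open.
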